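# Optimal Coresets for Polynomially Parameterized Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many members of a family of polynomials are needed to approximate its upper envelope everywhere, up to ε times the local extent of the family. For degree $k$ and $m$ variables the worst case is $(\Theta(k/\sqrt\varepsilon))^m$, with absolute constants. It follows that points moving polynomially in $\mathbb R^d$ have ε-kernels of size $\Theta(\varepsilon^{-d/2})$ for fixed dimension and degree. This halves the exponent obtained by Agarwal, Har-Peled and Varadarajan. For the minimum enclosing ball of points under motion of degree $k$, in arbitrary dimension, we show that globally valid coresets have size $\Theta(k/\varepsilon^{3/2})$. The earlier bounds were $O(1/\varepsilon^2)$ for linear motion and exponential for polynomial motion.

## 1 Introduction

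We consider optimization problems whose objective is a polynomial in some parameters. We ask how much of an instance must be kept in order to solve it approximately for all parameter values at once. Giesen, Jaggi and Laue [9] found that for the minimum enclosing ball (MEB) of linearly moving points, $O(1/\varepsilon^2)$ points suffice for all time, whatever the dimension, positions and velocities. We show that this is an instance of a general fact about polynomials, and we find the right bounds. The result has four features:

(1) *Uniformity.* It depends only on the degree, the number of parameters and the accuracy.

(2) *Simplicity.* It is attained by a greedy algorithm, which we analyze by linear algebra.

(3) *Efficiency.* It improves the exponents of the basic coresets for moving points.

(4) *Optimality.* It is tight in all three quantities simultaneously.

We comment on these in turn.

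*Uniformity:* Every compact family of $m$-variate polynomials of degree at most $k$ has a subfamily of size at most $64(500k/\sqrt\varepsilon)^m$ that approximates its upper envelope on all of $\mathbb R^m$ (Theorem 5). No convexity, Lipschitz constant or bounded parameter range is involved.

*Simplicity:* The algorithm repeatedly picks a parameter value that is badly served and adds a nearly optimal polynomial for it. We replace the extent by a rational function at many of the picked values. A commutator estimate on nested spaces of polynomials then bounds their number.

*Efficiency:* The table compares coreset sizes. The degree $k$ is fixed in the earlier bounds, and $m,d$ are fixed in the first three rows. The number $D$ is the dimension of a linearization, in general $\binom{m+k}{k}-1$.

| Problem | Earlier bound | This paper |
|---|---|---|
| Extent of $m$-variate polynomials | $O(\varepsilon^{-\min\{m,D/2\}})$ [1] | $\Theta(k^m\varepsilon^{-m/2})$ |
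| Directional width in $\mathbb R^d$, linear motion | $O(\varepsilon^{-(d-1/2)})$ [1] | $\Theta(\varepsilon^{-d/2})$ |
| Directional width in $\mathbb R^d$, polynomial motion | $O(\varepsilon^{-d})$ [1] | $\Theta(k\,\varepsilon^{-d/2})$ |
| MEB in any dimension, linear motion | $O(\varepsilon^{-2})$ [9] | $\Theta(\varepsilon^{-3/2})$ |
| MEB in any dimension, polynomial motion | $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ [2] | $\Theta(k\,\varepsilon^{-3/2})$ |

*Optimality:* For all $k$, $m$ and $\varepsilon\le 1/10$, some families need $(k/(5\sqrt\varepsilon))^m$ members (Theorem 7). The same construction gives the other lower bounds in the table.

**Related Work** For degree one, the question is that of approximating a convex body by a polytope. Dudley [7] and Bronshtein and Ivanov [5] found the exponent $m/2$. Barvinok [4] came within logarithmic factors per dimension of the right bound for symmetric bodies, using spaces of polynomials of degree roughly $1/\sqrt\varepsilon$. We also use such spaces. Naszódi, Nazarov and Ryabogin [14] removed the logarithms by volume arguments.

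Agarwal, Har-Peled and Varadarajan [1] introduced kernels for polynomials and for moving points; see [15] for a survey. Their bounds are based on linearization. Dimension-free coresets for the static MEB are treated in [3, 6].

For solution paths, $O(1/\sqrt\varepsilon)$ pieces are known to suffice for concavely parameterized problems [10] and for the Lasso [12]. Several linear parameters are handled in [11]. These bounds depend on the instance or on the parameter range.

## 2 Kernels and Polynomial Spaces

Throughout, $0<\varepsilon\le1$, and implied constants are absolute unless stated otherwise. To treat time and direction together, we use variables $z=(t,u)\in\mathbb R^m\times\mathbb R^\ell$ with $m\ge1$ and $\ell\ge0$. Put $\mu=m+\ell$ and fix $k\ge1$.

Let $\mathcal P_a$ be the space of real polynomials of degree at most $ak$ in $t$ and at most $a$ in $u$. Then $\mathcal P_a\mathcal P_b\subseteq\mathcal P_{a+b}$, and
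$$N_a:=\dim\mathcal P_a=\binom{ak+m}{m}\binom{a+\ell}{\ell}.$$
This is a product of $\mu$ affine functions of $a$ with positive coefficients. Using also $m!\,\ell!\ge(\mu/2e)^\mu$, we get
$$\frac{N_b}{N_a}\le\Big(\frac ba\Big)^{\mu}\quad(b\ge a\ge1),\qquad N_a\le k^m\Big(\frac{4ea}{\mu}\Big)^{\mu}\quad(a\ge\mu).\tag{1}$$

For a non-empty compact family $\mathcal F\subset\mathcal P_1$, the *envelope* and the *extent* are the continuous functions
$$h(z)=\max_{p\in\mathcal F}p(z),\qquad w(z)=h(z)-\min_{p\in\mathcal F}p(z).$$

**Definition 1** *A subfamily $\mathcal S\subseteq\mathcal F$ is an* ε-kernel *if $\max_{p\in\mathcal S}p(z)\ge h(z)-\varepsilon w(z)$ for all $z$.*

Kernels of accuracy $\varepsilon/2$ for $\mathcal F$ and $-\mathcal F$ together preserve the extent up to a factor $1-\varepsilon$.

Points $z_1,\dots,z_L$ are in *general position* if, for every $a$, evaluations at any $N_a$ or fewer of them are linearly independent on $\mathcal P_a$. Almost all tuples are in general position. For $\mu=1$ it suffices that the points are distinct.

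Forster's theorem [8] states the following. If $v_1,\dots,v_L\in\mathbb R^N$, $L\ge N$, and any $N$ of these vectors are independent, then for some invertible $T$ the unit vectors $\hat v_i=Tv_i/\|Tv_i\|$ satisfy $\sum_i\hat v_i\hat v_i^T=\frac LN I$.

**Lemma 2** *Let $z_1,\dots,z_L$ be in general position, with $L\ge N_a$. There are weights $\omega_i>0$ such that the orthogonal projection onto $\{(\omega_iq(z_i))_i:q\in\mathcal P_a\}\subseteq\mathbb R^L$ has all diagonal entries equal to $N_a/L$.*

Proof: Apply Forster's theorem to the evaluation vectors, and put $\omega_i=1/\|Tv_i\|$. The matrix with rows $\sqrt{N_a/L}\,\hat v_i^T$ has orthonormal columns, and they span the stated space. □

## 3 Approximating Polynomial Families

The error is measured against $w$, which can be arbitrarily complicated. Our first lemma replaces $w$ by a rational function of low degree. Given points $z_i$ and numbers $w_i>0$, let
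$$\mathcal B=\{p\in\mathcal P_1:|p(z_i)|\le w_i\text{ for all }i\}.$$
We call the numbers $w_i$ *attained* if for every $i$ some $p\in\mathcal B$ has $p(z_i)=w_i$. Positive values $w_i=w(z_i)$ of an extent are attained, because $\mathcal F-\mathcal F\subseteq\mathcal B$.

**Lemma 3** *Let $z_1,\dots,z_L$ be in general position, $L\ge N_2$, and let the $w_i$ be attained. There are $q_1\in\mathcal P_1$ and $q_2\in\mathcal P_2$ such that*
$$w_i\le q_2(z_i)/q_1(z_i)\le2w_i$$
*for at least $L/(16\cdot2^{\mu/2})$ indices $i$.*

Proof: Take the weights of Lemma 2 for $a=1$, and put
$$U_1=\{(\omega_iq(z_i))_i:q\in\mathcal P_1\},\qquad U_2=\{(\omega_iq(z_i)/w_i)_i:q\in\mathcal P_2\}.$$
For $p\in\mathcal B$, the matrix $D_p=\operatorname{diag}(p(z_i)/w_i)$ has norm at most one and maps $U_1$ into $U_2$.

The $i$-th diagonal entry of the projection onto a subspace $U$ equals $\max\{y_i^2:y\in U,\|y\|\le1\}$. For $U_1$ it is $N_1/L$. For $U_2$ write it as $\rho_i^2N_1/L$ with $\rho_i\ge 0$. Some $D_p$ preserves the $i$-th coordinate, and the trace of a projection is its rank. Therefore
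$$\rho_i\ge1,\qquad \frac1L\sum_i\rho_i^2=\frac{N_2}{N_1}\le2^\mu.\tag{2}$$

Choose independent standard Gaussian vectors in $U_1$ and $U_2$, and let $q_1,q_2$ be the corresponding polynomials. Then $q_2(z_i)/(w_iq_1(z_i))$ is $\rho_i$ times a standard Cauchy variable. The Cauchy density is at least $1/(5\pi)>1/16$ on $[0,2]$. So this ratio lies in $[1,2]$ with probability at least $1/(16\rho_i)$. By (2) and Jensen's inequality, the average of $1/\rho_i$ is at least $2^{-\mu/2}$. Some outcome achieves at least the expected number of indices. □

The second lemma is the source of the square root in $1/\sqrt\varepsilon$. The symmetrized quantity $\beta_{ij}$ below is the analogue of the one used in [5]. The double commutator is borrowed from the IMS localization formula [16].

**Lemma 4** *Let $s\ge1$, and let $V_0\subseteq\dots\subseteq V_s\subseteq\mathbb R^L$ be subspaces with orthogonal projections $\Pi_a$. Assume that $0<\dim V_s\le2\dim V_0$ and that all diagonal entries of $\Pi_s$ are at most $1/4$. Let $f_1,\dots,f_L:[L]\to[-1,1]$ satisfy $\operatorname{diag}(f_i)V_a\subseteq V_{a+1}$ for all $i$ and all $a<s$. Then for some $i\ne j$,*
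$$\beta_{ij}:=f_i(i)-f_i(j)+f_j(j)-f_j(i)\le4/s^2.$$

Proof: Put $N=\dim V_s$ and $A=\Pi_0+\dots+\Pi_{s-1}$. Decompose $\mathbb R^L$ orthogonally into
$$H_0=V_0,\qquad H_a=V_a\cap V_{a-1}^\perp\quad(1\le a\le s),\qquad H_{s+1}=V_s^\perp.$$
The matrix $A$ acts as the scalar $\alpha_a=\max\{s-a,0\}$ on $H_a$.

Fix $i$ and let $D=\operatorname{diag}(f_i)$. Since $D$ is symmetric and $DV_a\subseteq V_{a+1}$ for $a<s$, it is block tridiagonal in this decomposition. Block $(a,b)$ of
$$E=A^2D-2ADA+DA^2$$
is $(\alpha_a-\alpha_b)^2$ times block $(a,b)$ of $D$. Thus $E$ keeps exactly the blocks with $|a-b|=1$ and $a,b\le s$. If $Q$ acts as $(-1)^a$ on $H_a$, this says
$$E=\tfrac12\,\Pi_s(D-QDQ)\Pi_s.$$
As $\|D\|\le1$, it follows that $E_{ii}\le(\Pi_s)_{ii}$. Computing the same entry in the standard basis gives
$$2\sum_jA_{ij}^2\big(f_i(i)-f_i(j)\big)\le(\Pi_s)_{ii}.$$
Summing over $i$ and using the symmetry of $A$, we obtain
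$$\sum_{i\ne j}A_{ij}^2\,\beta_{ij}\le N.\tag{3}$$
On the other hand, $0\le A_{ii}\le s(\Pi_s)_{ii}$. Hence
$$\sum_{i\ne j}A_{ij}^2=\operatorname{tr}A^2-\sum_iA_{ii}^2\ \ge\ s^2\dim V_0-\frac{s^2N}4\ \ge\ \frac{s^2N}4.$$
Together with (3), this proves the claim. □

We apply the two lemmas to the following procedure.

**Algorithm 1** GreedyKernel $(\mathcal F,\varepsilon)$

1. $\mathcal S:=\{p_0\}$ for an arbitrary $p_0\in\mathcal F$
2. **while** some $z$ satisfies $\max_{p\in\mathcal S}p(z)<h(z)-\varepsilon w(z)$
3. $\quad$ add to $\mathcal S$ any $p\in\mathcal F$ with $p(z)\ge h(z)-\frac\varepsilon8w(z)$

**Theorem 5** *However its choices are made, Algorithm 1 stops with an ε-kernel of size at most*
$$64\,k^m\Big(\frac{500}{\sqrt\varepsilon}\Big)^{m+\ell}.$$

Proof: Suppose that $L$ iterations take place, with choices $(z_i,p_i)$. Writing $w_i=w(z_i)$, we have
$$w_i>0,\qquad p_i(z_i)>h(z_i)-\tfrac\varepsilon6w_i,\qquad p_j(z_i)<h(z_i)-\varepsilon w_i\quad(j<i).\tag{4}$$
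These conditions are open, so we may move the $z_i$ into general position. Set
$$s=\lfloor4/\sqrt\varepsilon\rfloor+1,\qquad b=2\mu s,\qquad N=N_{2(b+s)}.$$
We claim that $L<64\cdot2^{\mu/2}N$.

Assume otherwise. Lemma 3 gives $q_1,q_2$ and at least $4N$ indices at which $w_i\le q_2(z_i)/q_1(z_i)\le2w_i$. Discard the other indices, and define
$$f_j(i)=\frac{(p_j-p_0)(z_i)\,q_1(z_i)}{q_2(z_i)}\in[-1,1].$$
For $j<i$, the inequalities (4) give $f_i(i)-f_j(i)\ge5\varepsilon/12$ and $f_j(j)-f_i(j)\ge-\varepsilon/6$. Hence
$$\beta_{ij}\ge\varepsilon/4>4/s^2\qquad\text{for all }i\ne j.\tag{5}$$

Take new weights $\omega_i$ from Lemma 2, for the remaining points and the space $\mathcal P_{2(b+s)}$. For $0\le a\le s$ put
$$V_a=\Big\{\big(\omega_i\,q_2(z_i)^{s-a}\,q(z_i)\big)_i:q\in\mathcal P_{2(b+a)}\Big\}.$$
We check the hypotheses of Lemma 4.

- The spaces are nested, because $q_2\in\mathcal P_2$.
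- We have $\operatorname{diag}(f_j)V_a\subseteq V_{a+1}$, because $(p_j-p_0)q_1\in\mathcal P_2$.
- General position and $q_2(z_i)\ne0$ give $\dim V_a=N_{2(b+a)}$. By (1), $\dim V_s/\dim V_0\le(1+\frac1{2\mu})^\mu<2$.
- The diagonal entries of $\Pi_s$ are at most $N/(4N)$.

So Lemma 4 contradicts (5), and the claim holds.

Finally, $2(b+s)\le6\mu s$ and $s\le5/\sqrt\varepsilon$, so (1) gives $N\le k^m(120e/\sqrt\varepsilon)^\mu$. Since $120e\sqrt2<462$, the size $L+1$ obeys the stated bound. □

### 3.1 Lower Bound

All our lower bounds come from one construction.

**Lemma 6** *For $0<\delta\le1/5$ there are $L\ge(k/(3\sqrt\delta))^m$ points $t_i\in\mathbb R^m$ and polynomials $G_i$ of degree at most $k$ such that*
$$M_i:=G_i(t_i)>0,\qquad|G_j(t_i)|<(1-\delta)M_i\quad(j\ne i).$$

Proof: Let $\chi$ be the normalized Chebyshev polynomial of the second kind,
$$\chi(\cos\theta)=\frac{\sin(k+1)\theta}{(k+1)\sin\theta}=\frac1{k+1}\sum_{j=0}^k\cos(k-2j)\theta.$$
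It has degree $k$, it is even or odd according to $k$, and $\chi(1)=1$.

Put $\theta_0=3\sqrt\delta/k<\pi/2$, and let $\theta_0<\theta\le\pi/2$. If $(k+1)\theta\ge2$, the first formula gives $|\chi(\cos\theta)|\le\pi/4<1-\delta$. Otherwise $\chi(\cos\theta)>0$, and $1-\cos y\ge y^2/3$ for $|y|\le2$ gives
$$1-\chi(\cos\theta)\ge k(k+2)\theta^2/9>\delta.$$

Choose a maximal set of lines through the origin of $\mathbb R^{m+1}$ with pairwise angles above $\theta_0$. The lines within angle $\theta_0$ of a given line have normalized measure at most $\sin^m\theta_0$. So the set has at least $\theta_0^{-m}$ members. After a rotation, they are spanned by vectors $(1,t_i)$. Define
$$G_i(t)=\|(1,t)\|^k\,\chi\Big(\frac{\langle(1,t_i),(1,t)\rangle}{\|(1,t_i)\|\,\|(1,t)\|}\Big).$$
By the parity of $\chi$, this is a polynomial of degree at most $k$. The estimates above give the required inequalities. □

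**Theorem 7** *For $\varepsilon\le1/10$ there is a family in $\mathcal P_1$ all of whose ε-kernels have size at least $k^m(1/(5\sqrt\varepsilon))^{m+\ell}$.*

Proof: Use Lemma 6 with $\delta=2\varepsilon$ to get polynomials $G_i(t)$. Use it again, with degree one, to get $G'_j(u)$ and points $u_j$. If $\ell=0$, take the single polynomial $G'=1$. Consider the family of all products $G_iG'_j$. At $(t_i,u_j)$ we have $w\le2h$, and every product other than $G_iG_j'$ is below $(1-2\varepsilon)h$. So a kernel must contain all the products. □

### 3.2 A Single Parameter

Now let $m=1$ and $\ell=0$. Path complexity in [9] counts intervals, whereas one member of a kernel may serve many separate intervals. We show that $O(k/\sqrt\varepsilon)$ intervals suffice as well. The first step is a rescaling and a change of time that make all of $\mathcal B$ smooth at once.

**Lemma 8** *Let $t_1,\dots,t_L$ be distinct, $L\ge2k+1$, and let the $w_i$ be attained. There are a positive function $W$ on $\mathbb R$, a diffeomorphism $\sigma:\mathbb R\to(0,\Lambda)$, and a function $\kappa\ge1$ with $\int_0^\Lambda\kappa=O(k)$, such that:*

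*(i) $W(t_i)\le2w_i$ for at least half of the indices, which we call* good.

*(ii) For every $p\in\mathcal B$, the function $\varphi=p/W$ of the variable $\sigma$ satisfies $|\varphi|\le1$, $|\varphi'|\le2$ and $|\varphi''|\le\kappa$.*

Proof: Use $U_1,U_2,D_p,\rho_i$ from the proof of Lemma 3, and identify $U_a$ with $\mathcal P_a$. Let $K_a(t)\in U_a$ represent evaluation at $t$. This is a nowhere vanishing polynomial curve of degree at most $ak$. Put $W=\|K_2\|/\|K_1\|$.

The projections of the $i$-th unit vector onto $U_1$ and $U_2$ are $\omega_iK_1(t_i)$ and $\omega_iK_2(t_i)/w_i$. Hence $W(t_i)=\rho_iw_i$, and (2) gives (i).

The polynomial $K_1(t)$ takes the value $\|K_1(t)\|^2$ at $t$. Therefore $\langle K_2(t),D_pK_1(t)\rangle=p(t)\|K_1(t)\|^2$. With the Frobenius inner product and norm, this reads
$$p/W=\langle\Gamma,D_p\rangle,\qquad\Gamma=B/\|B\|,\qquad B=K_2K_1^T.$$
The curve $\Gamma$ is regular, because evaluation and differentiation at $t$ are independent functionals on $\mathcal P_1$.

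By Crofton's formula, a spherical curve that meets almost every hyperplane through the origin at most $n$ times has length at most $\pi n$. This applies to any normalized polynomial curve of degree at most $n$. So $\Gamma$ has finite length, and we let $\sigma$ be its arc length. As in [13], we also apply the formula to the unit tangent. The tangent is the normalization of the polynomial curve $\|B\|^2\dot B-\langle B,\dot B\rangle B$, where $\dot B=dB/dt$. This curve has degree at most $9k$, so $\int\|\Gamma''\|\,d\sigma\le9\pi k$.

The matrices $\Gamma,\Gamma',\Gamma''$ have rank at most $1,2,3$, respectively. Also $|\langle X,D_p\rangle|\le\sqrt{\operatorname{rank}X}\,\|X\|$ for every matrix $X$. So (ii) holds with $\kappa=1+2\|\Gamma''\|$. □

Since $\kappa$ is integrable, $\varphi$ and $\varphi'$ have limits at $0$ and $\Lambda$. We extend each $\varphi$ along its tangents to $J=(-2,\Lambda+3)$, and put $\kappa=1$ on the new parts. For an interval $I$, let $3I$ be the concentric interval of three times its length.

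**Lemma 9** *Let $\Psi$ be a family of functions on $J$ whose pointwise maximum is attained. Assume that each $\psi'$ is absolutely continuous, with $|\psi'|=O(1)$ and $|\psi''|=O(\kappa)$. Then $(0,\Lambda)$ is covered by $O(k/\sqrt\varepsilon)$ closed intervals $I$ such that*
$$|I|\le\sqrt\varepsilon,\qquad|I|\int_{3I}\kappa\le\varepsilon,$$
*and some $\psi\in\Psi$ is within $2\varepsilon$ of $\max\Psi$ on all of $3I$.*

Proof: Choose $G$ with $G''$ a constant multiple of $\kappa$, so that every $\psi+G$ is convex. Then $H=\max\Psi+G$ is convex, and the measure $\nu=H''+\kappa\,d\sigma$ has mass $O(k)$ on $J$.

Start with $O(k/\sqrt\varepsilon)$ consecutive intervals of length $\sqrt\varepsilon$. Bisect an interval whenever $|I|\,\nu(3I)>\varepsilon$. At a fixed depth, each point lies in at most four of the intervals $3I$. So at depth $j$ at most $4\nu(J)2^{-j}/\sqrt\varepsilon$ intervals are bisected. The total is $O(k/\sqrt\varepsilon)$.

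For a final interval $I$, let $\psi$ be maximal at its midpoint. The tangent of $\psi+G$ there lies below $\psi+G$ and supports $H$. On $3I$, the function $H$ exceeds this tangent by at most $\frac32|I|\,\nu(3I)\le2\varepsilon$. □

Lemma 8 controls $W$ only at the good points. The next lemma shows that this is enough.

**Lemma 10** *Let some intervals of $\mathbb R$ be called admissible. Assume that single points and sub-intervals of admissible intervals are admissible. Assume also that an open interval is admissible whenever all its compact sub-intervals are. If there are no $L$ pairwise disjoint inadmissible intervals, then $\mathbb R$ can be partitioned into $O(L)$ admissible intervals.*

Proof: Put $s_0=-\infty$. While $s_j<\infty$, let $s_{j+1}\le\infty$ be maximal such that $(s_j,s_{j+1})$ is admissible. Such an $s_{j+1}>s_j$ exists, since otherwise infinitely many disjoint inadmissible compact intervals would accumulate at $s_j$. The intervals $(s_{2j},s_{2j+2})$ are disjoint and inadmissible, so the process stops after $O(L)$ steps. □

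**Theorem 11** *For every compact family $\mathcal F$ of univariate polynomials of degree at most $k$, the line can be partitioned into $O(k/\sqrt\varepsilon)$ intervals, on each of which a single $p\in\mathcal F$ satisfies $p\ge h-\varepsilon w$. This is optimal.*

Proof: Call an interval admissible if it has such a $p$. By compactness of $\mathcal F$, the hypotheses of Lemma 10 hold. Take $L\ge2k+1$ disjoint inadmissible intervals, and pick in each a point $t_i$ with $w_i=w(t_i)>0$.

Apply Lemma 8 to these points. Then apply Lemma 9 to $\Psi=\{(p-p_0)/W:p\in\mathcal F\}$, where $p_0\in\mathcal F$ is fixed, with accuracy $\varepsilon'=c\varepsilon$ for a small constant $c$.

The function $w/W$ is 4-Lipschitz in $\sigma$, and it is at least $1/2$ at good points. So $w/W\ge1/4$ on each interval $I$ of the cover that contains a good point, and $\sigma^{-1}(I)$ is admissible. An inadmissible interval with a good point must therefore contain the preimage of an endpoint of such an $I$. Hence $L/2=O(k/\sqrt\varepsilon)$. Optimality follows from Theorem 7. □

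This does not conflict with the $\Omega(1/\varepsilon)$ example of [9], which is not polynomial in the parameter.

## 4 Applications

We discuss general maximization problems first, and then two problems on moving points.

### 4.1 Parameterized Maximization Problems

**Corollary 12** *Let $X$ be compact. Let $f_t(x)$ be a polynomial of degree at most $k$ in $t\in\mathbb R^m$, with coefficients continuous in $x\in X$. Assume that $f_t\ge0$ on $X$ for all $t$ in some set $T$. Then there is $S\subseteq X$ with $|S|\le64(500k/\sqrt\varepsilon)^m$ such that*
$$\max_{x\in S}f_t(x)\ge(1-\varepsilon)\max_{x\in X}f_t(x)\qquad\text{for all }t\in T.$$
*For $m=1$, one solution for each of $O(k/\sqrt\varepsilon)$ intervals suffices.*

Proof: On $T$ we have $w\le h$. Apply Theorems 5 and 11. □

This covers, for example, the largest eigenvalue of a positive semi-definite matrix polynomial. It also covers combinatorial maximization problems with non-negative polynomial weights. For minimization, Theorem 5 gives the error $\varepsilon w$. A relative error is impossible there in general, as $f_t(x)=(t-x)^2$ on $X=[0,1]$ shows.

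### 4.2 Directional Width of Moving Points

Let $p_1(t),\dots,p_n(t)\in\mathbb R^d$ have coordinates of degree at most $k$ in $t\in\mathbb R^m$. Ordinary motion is the case $m=1$. A *kinetic ε-kernel* [1] is a subset whose width, in every direction and for every $t$, is at least $1-\varepsilon$ times that of the whole set.

**Theorem 13** *There always is a kinetic ε-kernel of size at most $128\,k^m(708/\sqrt\varepsilon)^{m+d-1}$. For $\varepsilon\le1/5$, some instances need $k^m(1/(3\sqrt\varepsilon))^{m+d-1}$ points. For $m=1$ and fixed $d$, the optimal size is thus $\Theta(k\varepsilon^{-d/2})$.*

Proof: Put $\ell=d-1$. Apply Theorem 5 with accuracy $\varepsilon/2$ to the polynomials $\langle p_i(t),(1,u)\rangle$, and again to their negatives. The union of the two kernels preserves widths in the directions $\pm(1,u)$, and by continuity in all directions.

For the lower bound, take $G_i$ and $G'_j$ as in Theorem 7, but with $\delta=\varepsilon$. Write $G'_j(u)=\langle a_j,(1,u)\rangle$, and use the points $\pm G_i(t)a_j$. If both points of a pair are omitted, the width at $t_i$ in direction $(1,u_j)$ falls below $1-\varepsilon$ times its true value. □

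### 4.3 Minimum Enclosing Ball of Points under Polynomial Motion

Keep the setting of Section 4.2, with $d$ arbitrary. Let $r(t)$ be the radius of the MEB, and let $r_C(t)$ be that of a subset $C\subseteq[n]$. For points $y_1,\dots,y_n$, forming the columns of $Y$, and for $x$ in the unit simplex $S_n$, define
$$f(x)=\sum_ix_i\|y_i\|^2-\|Yx\|^2,\qquad g(x)=\max_i\|y_i-Yx\|^2-f(x).$$
These are the dual objective and the primal-dual gap [6, 9]. We write $f_t,g_t$ when the points depend on $t$. The function $f$ is concave, with $\max_xf(x)=r^2$ and $0\le f\le r^2\le f+g$. For every point $c$,
$$\sum_ix_i\|y_i-c\|^2=f(x)+\|Yx-c\|^2.\tag{6}$$

**Definition 14** *A set $C$ is a* radius ε-coreset *if $r_C(t)\ge(1-\varepsilon)r(t)$ for all $t$. It is a* certified ε-coreset *if for every $t$ some $x\in S_n$ supported on $C$ has $g_t(x)\le\varepsilon f_t(x)$.*

The second notion is the one used in [9]. It implies the first, since then $r_C^2\ge f\ge r^2/(1+\varepsilon)$. It also supplies the center of a nearly optimal enclosing ball.

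**Theorem 15** *There always is a radius ε-coreset of size at most $64\lceil1/\varepsilon\rceil(1000k/\sqrt\varepsilon)^m$. For $\varepsilon\le1/80$, some instances in dimension $O(1/\varepsilon)$ need $\frac1{8\varepsilon}(k/(17\sqrt\varepsilon))^m$ points.*

Proof: We use Maurey's sampling argument. Draw $s=\lceil1/\varepsilon\rceil$ independent indices from a maximizer of $f_t$. Their empirical distribution has expected value $(1-1/s)r(t)^2$ under $f_t$. So the vectors with at most $s$ non-zero entries achieve at least $(1-\varepsilon)r(t)^2$. Apply Corollary 12, with degree $2k$, to this compact set of vectors. The union $C$ of the resulting supports satisfies $r_C^2\ge(1-\varepsilon)^2r^2$.

For the lower bound, put $s=2\lfloor1/(4\varepsilon)\rfloor$ and $\delta=8/s\le\min\{1/5,32\varepsilon\}$. Take the points $G_i(t)e_j$, with $G_i$ from Lemma 6 and $e_j$ the unit vectors of $\mathbb R^s$. At $t_i$, divide all points by $M_i$. Group $i$ becomes $e_1,\dots,e_s$, so $r^2\ge1-1/s$.

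Suppose that $C$ contains at most $s/2$ points of this group. Let $c$ be the centroid of $s/2$ unit vectors that include them. These have squared distance $1-2/s$ from $c$. Every point of another group has the form $\lambda e_j$ with $|\lambda|<1-\delta$. Its squared distance from $c$ is at most $1-\delta+6/s=1-2/s$. Hence
$$\frac{r_C^2}{r^2}\le\frac{1-2/s}{1-1/s}<1-\frac1s\le1-2\varepsilon<(1-\varepsilon)^2.$$
So a coreset contains more than $s/2\ge1/(8\varepsilon)$ points of every group. □

**Certified Coresets** For $m=1$ we now reach the same size under the stronger definition. We first show that a nearly correct center can be repaired with few points. The proof adapts the Frank-Wolfe analysis of [6].

**Lemma 16** *Let the points $y_i$ have diameter at most $\Delta$. Suppose that $x\in S_n$ and $c$ satisfy*
$$\max_i\|y_i-c\|^2\le f(x)+\alpha,\qquad\|Yx-c\|\le\eta.$$
*For every $\gamma>0$ there is $x'\in S_n$ with $g(x')\le\alpha+\gamma$ that uses at most $4\Delta^2\eta^2/\gamma^2$ indices outside the support of $x$.*

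Proof: By (6), $\alpha\ge0$. For $v\ge0$ with $\|v\|_1\le1$, put
$$x'=(1-\|v\|_1)x+v,\qquad\Phi(v)=f(x')-\alpha\|v\|_1.$$
Let $\lambda=\sum_ix_i\|y_i-c\|^2$. By (6), $\Phi(0)\ge\lambda-\eta^2$. Each $\|y_i-c\|^2$ is at most $\lambda+\alpha$, so (6) also gives $\Phi(v)\le\lambda$ for all $v$.

Start at $v=0$. While $g(x')>\alpha+\gamma$, let $y_i$ be farthest from $Yx'$. Replace $v$ by $(1-\theta)v+\theta e_i$, where $\theta=\gamma/(2\Delta^2)$. Here $\theta<1$, since $\gamma<g(x')\le\Delta^2$. This replaces $x'$ by $(1-\theta)x'+\theta e_i$, so $f$ increases by
$$\theta g(x')-\theta^2\|y_i-Yx'\|^2.$$
The norm $\|v\|_1$ increases by at most $\theta$. Thus $\Phi$ increases by at least $\theta\gamma-\theta^2\Delta^2=\gamma^2/(4\Delta^2)$, which bounds the number of steps. □

For static points, take the sampled vector from the proof of Theorem 15 and the optimal center $c$. With $\alpha=\eta^2=\gamma=\varepsilon r^2$, the lemma recovers the known fact that $O(1/\varepsilon)$ points achieve a gap of at most $2\varepsilon r^2$. This many points even suffice for a whole short motion.

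**Lemma 17** *Let $y_i(\tau)=y_i+\tau v_i$, with $\|y_i\|=O(1)$ and $\|v_i\|=O(\sqrt\varepsilon)$. Suppose that $r(\tau)^2$ is within $O(\varepsilon)$ of an affine function on $[-3,3]$. Then some set of $O(1/\varepsilon)$ indices supports, for each $\tau\in[-1,1]$, a vector $x$ with $g_\tau(x)=O(\varepsilon)$.*

Proof: Let $s_0$ be the slope of the affine function. For fixed $x$, the value $f_\tau(x)=\frac12\sum_{i,j}x_ix_j\|y_i(\tau)-y_j(\tau)\|^2$ is convex in $\tau$. So its tangent at $\tau$ lies below $r^2$. Evaluating this tangent at $\tau\pm1$ shows that, for $\tau\in[-1,1]$,
$$g_\tau(x)\le\alpha\quad\Longrightarrow\quad|\partial_\tau f_\tau(x)-s_0|\le\alpha+O(\varepsilon).\tag{7}$$

We construct vectors of gap at most $\alpha_j$ on the grid of spacing $2^{1-j}$ in $[-1,1]$. For $j=0$, the static case gives $\alpha_0=O(\varepsilon)$ with $O(1/\varepsilon)$ indices.

Let $\tau_0<\tau_1$ be neighbors at level $j$, with vectors $x_0,x_1$ and centers $c_a=Y(\tau_a)x_a$. For $\lambda\in[0,1]$, define $\tau,x,c$ by interpolating these data with weights $1-\lambda$ and $\lambda$. Joint convexity in $(\tau,c)$ gives
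$$\max_i\|y_i(\tau)-c\|^2\le(1-\lambda)f_{\tau_0}(x_0)+\lambda f_{\tau_1}(x_1)+\alpha_j.$$
Concavity in $x$ and convexity in $\tau$ give
$$f_\tau(x)\ge(1-\lambda)f_{\tau_0}(x_0)+\lambda f_{\tau_1}(x_1)+\lambda(1-\lambda)2^{1-j}\big(\partial_\tau f_{\tau_0}(x_0)-\partial_\tau f_{\tau_1}(x_1)\big).$$
Combining these with (7), we get
$$\max_i\|y_i(\tau)-c\|^2\le f_\tau(x)+(1+2^{-j})\alpha_j+O(2^{-j}\varepsilon).$$
Moreover, if $V$ has the columns $v_i$, then
$$\|Y(\tau)x-c\|=\lambda(1-\lambda)2^{1-j}\|V(x_0-x_1)\|=O(2^{-j}\sqrt\varepsilon).$$
Apply Lemma 16 with $\gamma=2^{-j/4}\varepsilon$. It uses $O(2^{-3j/2}/\varepsilon)$ new indices and yields a gap of at most
$$\alpha_{j+1}:=(1+2^{-j})\alpha_j+O(2^{-j/4}\varepsilon).$$
This recursion keeps $\alpha_j=O(\varepsilon)$, uniformly in $j$.

Taking $\lambda=1/2$ in each of the $2^j$ intervals produces the next level. The total number of indices is $\sum_jO(2^{-j/2}/\varepsilon)=O(1/\varepsilon)$. For large $j$, the bound on the number of new indices in one repair is below one. At that level, every $\lambda\in[0,1]$ is served by indices that have already been chosen. □

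**Theorem 18** *Points moving in any dimension along polynomial trajectories of degree at most $k$ have a certified ε-coreset of size $O(k/\varepsilon^{3/2})$, valid for all $t\in\mathbb R$. This is optimal.*

Proof: The lower bound is Theorem 15. For the upper bound, call an interval admissible if some set of at most $K/\varepsilon$ indices is a certified ε-coreset on it, where $K$ is a large constant. Single points are admissible by the static case. Since there are finitely many index sets, the hypotheses of Lemma 10 hold.

Take $L\ge2k+1$ disjoint inadmissible intervals, and pick in each a point $t_i$ with $r(t_i)>0$. Put
$$w_i=\max_j\|p_j(t_i)-p_1(t_i)\|\le2r(t_i).$$
The polynomials $\langle e,p_j-p_1\rangle$ with $\|e\|=1$ lie in $\mathcal B$, and they show that the $w_i$ are attained. By Lemma 8, the curves $y_j=(p_j-p_1)/W$, extended to $J$, satisfy
$$\|y_j\|=O(1),\qquad\|y_j'\|\le2,\qquad\|y_j''\|\le\kappa.$$
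Translation and scaling do not affect the condition $g\le\varepsilon f$, so we may work with these curves. Apply Lemma 9 to the functions $\sigma\mapsto f_\sigma(x)$, $x\in S_n$, with accuracy $\varepsilon'=c\varepsilon$.

Let $I$ be an interval of the resulting cover. On $3I$, replace each $y_j$ by its tangent at the midpoint. This changes the points, and hence $f$, $g$ and $r^2$, by $O(|I|\int_{3I}\kappa)=O(\varepsilon')$. On $3I$ the squared radius is within $O(\varepsilon')$ of a single function $f_\sigma(x)$. That function is in turn within $O(\varepsilon')$ of its own tangent. After mapping $3I$ to $[-3,3]$, the velocities are $O(\sqrt{\varepsilon'})$. So Lemma 17 gives $O(1/\varepsilon')$ indices that achieve a gap of $O(\varepsilon')$ throughout $I$.

At a good point, the radius of the $y_j$ is at least $1/4$. This radius is 2-Lipschitz in $\sigma$, so it is at least $1/8$ on any $I$ that contains a good point. Choose $c$ small and then $K$ large. Since $f\ge r^2-g$, the interval $\sigma^{-1}(I)$ is then admissible. As in Theorem 11, we conclude that $L=O(k/\sqrt\varepsilon)$.

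Lemma 10 now partitions $\mathbb R$ into $O(k/\sqrt\varepsilon)$ admissible intervals. The union of their coresets has size $O(k/\varepsilon^{3/2})$. □

## 5 Conclusion

Approximating the envelope of polynomials of degree $k$ costs a factor $\Theta(k/\sqrt\varepsilon)$ per variable. The dependence on ε is therefore the same as for linear functions. This determines the worst-case size of kinetic kernels, and of globally valid coresets for enclosing balls under polynomial motion. With two or more motion parameters, our bound for enclosing balls concerns radius coresets only. The optimal size of certified coresets in that case remains open.
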